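\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\La}{\Lambda}
\newcommand{\hL}{\hat\Lambda}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\cC}{\mathcal C}

\begin{document}

\begin{center}
{\Large\bf Sharp tuning thresholds for prenet penalization\\[1mm] in high-dimensional factor analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The prenet estimator of Hirose and Terada is known to converge to the quartimin solution when the number $p$ of variables is fixed and the tuning parameter $\rho$ tends to zero. We study all global minimizers of the prenet-penalized Gaussian loss when $\log p=o(n)$, where $n$ is the sample size. We give a necessary and sufficient condition on a vanishing $\rho$ for this convergence. It reads $\rho p\to0$ for loadings far from a perfect simple structure and $\rho p/n\to0$ for a perfect simple structure, and in both cases we obtain the rate. When the nonsmooth part of the penalty is present, a perfect simple structure is recovered exactly, with asymptotically normal loadings, once $\rho$ exceeds a threshold of order $\max\{\sqrt{\log p/n},\,p/n^{3/2}\}$. We find this threshold with its exact constant. Just below its second term, a column of the estimate collapses toward zero. Far from a perfect simple structure, no choice of $\rho$ gives both root-$n$ consistency and recovery of an overidentifying set of zeros.
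\end{abstract}

\section{Introduction}
Factor analysis explains the covariances of many variables by a few common factors, and the factors are interpreted through the loading matrix. Interpretation is easiest under a perfect simple structure, in which no variable loads on more than one factor. Traditionally, one approaches such a structure by rotating the maximum likelihood estimate, for example with the quartimin criterion (Carroll 1953). Penalization is an alternative that contains rotation as a limiting case (Hirose and Yamamoto 2015; Liu et al.\ 2023).

Hirose and Terada (2016, 2023) introduced the prenet penalty, which acts on products of loadings in the same row. Their main asymptotic result (2016, Proposition 4.3) states that, for fixed $p$ and any $\rho\to0$, the estimator based on the smooth part of the penalty converges to the set of true quartimin solutions. Two questions remain. First, the result gives no rate and does not cover large $p$, although the method is applied to hundreds of variables. Second, it does not say whether the prenet can be both selection consistent and asymptotically normal, that is, whether it has the oracle property of Fan and Li (2001). Their Remark 4.2 leaves this open.

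Related results exist for other estimators. For fixed $p$, Huang et al.\ (2017) proved the oracle property for the SCAD and MC penalties, and Sterzinger et al.\ (2025) proved asymptotic normality under small rotation-invariant penalties. Poignard and Terada (2025) treated SCAD and MC with diverging $p$, dependent data and general sparsity. Their recovery theorem requires $p^3s\log p=o(n)$, where $s$ is the number of nonzero loadings, which is $p^4\log p=o(n)$ for a perfect simple structure. High-dimensional theory is also available for unpenalized maximum likelihood (Bai and Li 2012) and for rotation after estimation (Rohe and Zeng 2023; Cui et al.\ 2026). Bunea et al.\ (2020) and Bing et al.\ (2020) recover clusters of variables with $p\gg n$ by methods designed for that task. These works do not determine the range of tuning parameters for which a penalized factor likelihood succeeds.

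We answer both questions for the Gaussian model with $\log p=o(n)$. Proposition~\ref{p:qmin} characterizes the sequences $\rho\to0$ that lead to the quartimin solution and gives rates. Propositions~\ref{p:pss} and~\ref{p:an} establish the oracle property under a perfect simple structure and locate its threshold exactly. Proposition~\ref{p:no} shows that the property is lost away from such a structure.

The thresholds have a common cause. Rescaling a column of the loading matrix changes the loss by a bounded amount, whereas the penalty is a sum of $p$ terms. For large $p$, the estimator can therefore evade the penalty by shrinking whole columns. Ma and Liu (2022) observed a related consequence of this weak identification of scale, the inflation of loadings in Bayesian factor analysis.

Section 2 introduces the estimator and our conditions. Section 3 states the results and works out an example, and Section 4 discusses their scope. The appendices contain the proofs.

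\section{Estimation of the factor model via the prenet penalty}
We observe
\[
x_t=\La^*f_t+\varepsilon_t,\qquad t=1,\dots,n,
\]
where $f_t\sim N(0,I_m)$ and $\varepsilon_t\sim N(0,\Psi^*)$ are all independent. The $p\times m$ matrix $\La^*$ has rows $\lambda_i^{*T}$, and $\Psi^*=\diag(\psi_i^*)$. The number of factors $m\ge2$ is fixed, while $p$ and $\theta^*=(\La^*,\Psi^*)$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_i$ for the unit vectors, and $c,C$ for positive constants that do not depend on $n$ and may change between occurrences.

Let $S=(s_{ij})=n^{-1}\sum_tx_tx_t^T$. For $\theta=(\La,\Psi)$ and $\Sigma=\La\La^T+\Psi$, the loss and the penalized loss are
\[
\ell(\theta)=\tfrac12\{\tr(\Sigma^{-1}S)+\log|\Sigma|\},\qquad \ell_\rho(\theta)=\ell(\theta)+\rho P(\La).
\]
Here $\ell$ is the usual discrepancy function without its parameter-free terms, so it is finite even if $p>n$. The prenet penalty is $P=\gamma P_1+(1-\gamma)P_2$, where
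\[
P_1(\La)=\sum_i\sum_{j<k}|\lambda_{ij}\lambda_{ik}|,\qquad P_2(\La)=\frac12\sum_i\sum_{j<k}\lambda_{ij}^2\lambda_{ik}^2 .
\]
Thus $2P_2$ is the quartimin criterion. We also apply $P$ to single rows. The constant $\gamma\in[0,1]$ is fixed, and $\rho=\rho_n>0$ is nonrandom.

Fix $0<\psi_-<\psi_+$, and let $\Theta$ be the set of $\theta$ with $\psi_-\le\psi_i\le\psi_+$ for all $i$ and arbitrary $\La$. A \emph{prenet estimator} $\hat\theta=(\hL,\hat\Psi)$ is any global minimizer of $\ell_\rho$ on $\Theta$. One exists because $\log|\Sigma|\to\infty$ as $\|\La\|\to\infty$. We assume the following throughout.
\begin{itemize}
\item[(C1)] $\log p=o(n)$, $\|\lambda_i^*\|\le C$, and $\psi_-+c\le\psi_i^*\le\psi_+-c$.
\item[(C2)] For each $i$, there are disjoint sets of rows $\mathcal I,\mathcal J$, not containing $i$, such that $\La_{\mathcal I}^{*T}\La^*_{\mathcal I}\succeq cpI$ and $\La_{\mathcal J}^{*T}\La^*_{\mathcal J}\succeq cpI$.
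\end{itemize}
For a fixed model, (C2) is the row deletion condition of Anderson and Rubin (1956).

\section{Properties of the prenet estimator}
\subsection{Relationship with quartimin rotation}
Let $P^*$ be the minimum of $P_2(\La^*T)$ over the orthogonal group $\mathcal O(m)$, and let $\mathcal T$ be the set of minimizers. The true quartimin solutions are $(\La^*T,\Psi^*)$ with $T\in\mathcal T$. We use a strong and a weak measure of error:
\[
d_\infty=\min_{T\in\mathcal T}\max_i\big\{\|\hat\lambda_i-T^T\lambda_i^*\|+|\hat\psi_i-\psi_i^*|\big\},\qquad
d_2=\min_{T\in\mathcal O(m)}\frac{\|\hL-\La^*T\|}{\sqrt p}.
\]
Since $\La^*$ varies with $n$, the minimum must be separated uniformly.
\begin{itemize}
\item[(C3)] $P_2(\La^*T)-P^*\ge p\,\omega(\dist(T,\mathcal T))$ on $\mathcal O(m)$, for a fixed nondecreasing function $\omega$ that is positive on $(0,\infty)$.
\end{itemize}
This is automatic for a fixed model, by compactness. It holds with $\omega(s)=cs^2$ if $P^*=0$, by Lemma~\ref{l:perm} and $P_2\ge cP_1^2/p$. Define the nonrandom number
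\[
\eta=\min_{H\in\mathbb R^{m\times m}}\big\{\|HH^T-I\|^2+\rho P_2(\La^*H)\big\}+\frac{\rho p}{n}.
\]
The first term measures the conflict between the penalty and the true loadings. The second is the order of the penalty paid on sampling noise. If $P^*=0$, then $\eta=\rho p/n$. If $P^*\ge cp$, then $c\min(1,\rho p)\le\eta\le C\rho p$. Every fixed model falls under one of these two cases.

\begin{prop}\label{p:qmin}
Assume {\rm(C3)}, and let $\gamma=0$ and $\rho\to0$.
\begin{itemize}
\item[\rm(i)] The following are equivalent: {\rm(a)} $\eta\to0$; {\rm(b)} $d_\infty\to0$ in probability; {\rm(c)} $d_2\to0$ in probability.
\item[\rm(ii)] Suppose that $\eta\to0$, and that $P^*\ge cp$ or $P^*=0$. Then
\[
d_2=O_p(\eta+n^{-1/2})\quad\text{and}\quad \eta=O_p(d_2+n^{-1/2}).
\]
If also $\omega(s)=cs^2$, then $d_\infty=O_p(\eta+\sqrt{\log p/n})$.
\end{itemize}
\end{prop}
\begin{proof}See Appendix~\ref{a:qmin}.\end{proof}

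\begin{remark}
For bounded $p$, (a) follows from $\rho\to0$, in agreement with Hirose and Terada (2016). For growing $p$, a vanishing $\rho$ is not enough, even when the true loadings have zero penalty. In the two cases of (ii), $d_2=O_p(n^{-1/2})$ holds if and only if $\rho=O(1/(p\sqrt n))$ and $\rho=O(\sqrt n/p)$, respectively.
\end{remark}

\subsection{Perfect simple structure}
We now take $\gamma>0$ and no longer require $\rho\to0$. The next condition implies (C2).
\begin{itemize}
\item[(C4)] $\lambda_i^*=a_ie_{j(i)}$ with $|a_i|\ge c$, and each cluster $\cC_j=\{i:j(i)=j\}$, $1\le j\le m$, has at least $\max(3,cp)$ elements.
\end{itemize}
Let $\Theta^\circ=\{\theta\in\Theta:\lambda_{ik}=0\text{ for all }i\text{ and }k\ne j(i)\}$. An \emph{oracle estimator} $\theta^\circ$ is a minimizer of $\ell$ on $\Theta^\circ$, that is, a confirmatory maximum likelihood estimator that knows the clusters.

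Put $w_i=|a_i|\sqrt{\psi_i^*}$ and $g(x)=E(|\zeta|-x)_+^2$, where $\zeta\sim N(0,1)$. Define $\alpha>0$ and $\beta$ by
\[
\sum_{i=1}^pe^{-\alpha^2w_i^2/2}=1,\qquad
\beta=\sup_{u\in(0,\infty)^m}\frac{G(u)}{\sum_ju_j^{-2}},\qquad
G(u)=\frac1p\sum_{i=1}^p\sum_{k\ne j(i)}g(w_iu_{j(i)}u_k).
\]
Since $c\le w_i\le C$, we have $\alpha\asymp\sqrt{\log p}$. Also $\beta\asymp1$, by the choice $u=(1,\dots,1)$ and the bound
\begin{equation}\label{e:G}
G(u)\le(m-1)\,g\big(c\min_ju_j^2\big).
\end{equation}
The thresholds are
\[
\rho_{\rm loc}=\frac{\alpha}{\gamma\sqrt n},\qquad \rho_{\rm sc}=\frac{\beta p}{\gamma n^{3/2}},\qquad \rho_{\rm c}=\max(\rho_{\rm loc},\rho_{\rm sc}).
\]

\begin{prop}\label{p:pss}
Assume {\rm(C4)}, and let $\gamma\in(0,1]$ and $p\to\infty$.
\begin{itemize}
\item[\rm(i)] If $\liminf\rho/\rho_{\rm c}>1$, then with probability tending to one every prenet estimator, after a permutation of its columns, is an oracle estimator and has exactly the zero pattern of $\La^*$.
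\item[\rm(ii)] If $\limsup\rho/\rho_{\rm c}<1$, then with probability tending to one no prenet estimator has this zero pattern, under any permutation of its columns.
\item[\rm(iii)] If $p/n\to\infty$ and $\rho/\rho_{\rm sc}$ stays in a compact subset of $(0,1)$, then
\[
\min_j\|\hL e_j\|^2/p=O_p(n/p),
\]
although $\|\La^*e_j\|^2/p\ge c$ for all $j$.
\end{itemize}
For bounded $p$, the conclusion of {\rm(i)} holds if and only if $\sqrt n\rho\to\infty$.
\end{prop}
\begin{proof}See Appendix~\ref{a:pss}.\end{proof}

\begin{prop}\label{p:an}
Under the conditions of Proposition~\ref{p:pss}{\rm(i)}, the order and signs of the columns can be chosen so that all entries of $\hat\theta-\theta^*$ are uniformly $O_p(\sqrt{\log p/n})$ and, for every nonrandom index $i=i_n$,
\[
\frac{\sqrt n\,(\hat\lambda_{i,j(i)}-a_i)}{\sqrt{\psi_i^*+a_i^2/2}}\ \xrightarrow{d}\ N(0,1).
\]
\end{prop}
\begin{proof}See Appendix~\ref{a:an}.\end{proof}

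\begin{remark}
There is no upper restriction on $\rho$, because $P$ vanishes on $\Theta^\circ$. For the same reason, if the conclusion of Proposition~\ref{p:pss}(i) holds at one value of $\rho$, it holds at all larger values for the same data.
\end{remark}

\begin{remark}\label{r:loc}
The term $\rho_{\rm loc}$ is analogous to the noise condition for the lasso (Wainwright 2009). The proof shows that it is the sharp threshold for $\theta^\circ$ to be a \emph{local} minimizer. The scale threshold $\rho_{\rm sc}$ cannot be seen from the first-order conditions at $\theta^\circ$. When $\rho_{\rm loc}\ll\rho\ll\rho_{\rm sc}$, the oracle estimator is a local minimizer but not a global one.
\end{remark}

\subsubsection{Illustrative example}
Suppose that the clusters have equal sizes and $w_i=w$ for all $i$. Let $g_*=\max_{x>0}xg(x)\approx0.21$. Then
\[
G(u)=\frac1m\sum_{j\ne k}g(wu_ju_k)\le\frac{g_*}{mw}\sum_{j\ne k}\frac1{u_ju_k}\le\frac{(m-1)g_*}{mw}\sum_ju_j^{-2},
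\]
with equality for a suitable common value of the $u_j$. Hence
\[
\rho_{\rm c}=\frac1{\gamma w\sqrt n}\max\Big\{\sqrt{2\log p},\ \frac{m-1}{m}\,g_*\,\frac pn\Big\}.
\]
The second term takes over at $p\asymp n\sqrt{\log n}$. If $p\gg n^{3/2}$, no bounded $\rho$ recovers the structure, but every sufficiently large $\rho$ does.

\subsection{Loadings without a perfect simple structure}
A rotation has $m(m-1)/2$ degrees of freedom, so a larger set of zeros is overidentifying. If a positive fraction of the variables have substantial cross-loadings, the prenet cannot find such zeros at the root-$n$ rate. This parallels the known limitation of the lasso (Knight and Fu 2000; Zou 2006).

\begin{prop}\label{p:no}
Let $\gamma\in[0,1]$. Suppose that $P_1(\La^*)\ge cp$ and that $\La^*$ has more than $m(m-1)/2$ zero entries. Then there is no sequence $\rho$ for which a prenet estimator satisfies both
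\[
\|\hat\theta-\theta^*\|=O_p(\sqrt{p/n})\quad\text{and}\quad \Pr(\hat\lambda_{ij}=0\text{ whenever }\lambda^*_{ij}=0)\to1 .
\]
\end{prop}
\begin{proof}See Appendix~\ref{a:no}.\end{proof}

\section{Concluding remarks}
We replaced the condition $\rho\to0$ for convergence to the quartimin solution by a condition that is necessary and sufficient whenever $\log p=o(n)$. We also found the exact amount of penalization that gives the oracle property under a perfect simple structure.

Our setting is narrower than that of Hirose and Terada (2016) in one respect. Their fixed-dimensional result is almost sure and allows general losses and distributions, whereas ours hold in probability for a correctly specified Gaussian model with uncorrelated factors and known $m$. Like theirs, our results concern minimizers and give no guarantee for a particular algorithm. In view of Remark~\ref{r:loc}, it would be useful to know whether a path algorithm started from a large $\rho$ stays at the oracle estimator down to $\rho_{\rm loc}$.

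\appendix
\section{Auxiliary results}
Put $\kappa=p/n$ and $\delta=\sqrt{\log p/n}$. We write ``whp'' for ``with probability tending to one''. For random $Y$, the statement $X=O_p(Y)$ means that $\|X\|\le O_p(1)Y$ whp. Bounds are uniform in the row index $i$, unless a single row is specified, and in the choice of minimizer. We pass to subsequences freely. The lemmas in this appendix also hold for $m=1$.

For $\theta\in\Theta$, let
\[
\Omega=\Sigma^{-1},\qquad M=I+\La^T\Psi^{-1}\La,\qquad V=\Omega\La=\Psi^{-1}\La M^{-1}.
\]
A star denotes evaluation at $\theta^*$. The eigenvalues of $M^*$ are of order $p$, we have $\|V^*\|\le C/\sqrt p$, and $V^{*T}\Sigma^*V^*=\La^{*T}V^*=I-M^{*-1}$. Let $S_f$, $Z$ and $S_\varepsilon$ be the averages of $f_tf_t^T$, $\varepsilon_tf_t^T$ and $\varepsilon_t\varepsilon_t^T$, so that
\begin{equation}\label{e:S}
S=\La^*S_f\La^{*T}+\La^*Z^T+Z\La^{*T}+S_\varepsilon .
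\end{equation}
Put $\xi_i=V^{*T}(S-\Sigma^*)e_i$. Moment calculations give $E\|\xi_i\|^4\le C/n^2$ and
\[
\|S_f-I\|+\|V^{*T}(S-\Sigma^*)V^*\|=O_p(n^{-1/2}),\qquad \|Z\|+\|\diag(S_\varepsilon-\Psi^*)\|=O_p(\sqrt\kappa).
\]
By Bernstein's inequality and a union bound, the entries of $S-\Sigma^*$, $S_\varepsilon-\Psi^*$, $Z$ and $\xi_i$ are uniformly $O_p(\delta)$. In particular, $\|Se_i\|=O_p(\sqrt p)$ and $\|S\|=O_p(p)$. Finally, $\|S_\varepsilon-\Psi^*\|_\op=O_p(\sqrt\kappa+\kappa)$ (Vershynin 2018, Theorem 4.6.1).

\subsection{Global bounds}
Let $\Delta=\Omega-\Omega^*$, $N=\Psi^{-1}-\Omega$, and $D=\tr(\Omega\Sigma^*)-\log|\Omega\Sigma^*|-p$. Since $0\preceq N\preceq\Psi^{-1}$ and $N$ has rank at most $m$, we have $\|N\|\le C$. The first lemma includes a quantitative form of the identification argument of Anderson and Rubin (1956).

\begin{lemma}\label{l:geo}
For every $\theta\in\Theta$,
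\[
\|\Delta\La^*\|+\|N-N^*\|+\|\Psi-\Psi^*\|\le C\sqrt D,\qquad \|\La^{*T}\Delta\La^*\|\le C(\sqrt D+D).
\]
If $D\le cp$ with $c$ small, then $\La=LH$ with $H$ invertible and
\[
\|L-\La^*\|\le C\sqrt D,\qquad \|(HH^T)^{-1}-I\|\le C(\sqrt D+D).
\]
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_p$ be the eigenvalues of $\Sigma^{*1/2}\Omega\Sigma^{*1/2}$. Then
\[
2D=2\sum_i(z_i-1-\log z_i)\ge\sum_i\frac{(z_i-1)^2}{z_i+1}
=\tr\{\Sigma^{*1/2}\Delta(\Omega+\Omega^*)^{-1}\Delta\Sigma^{*1/2}\}.
\]
The right side is at least $c(\|\Delta\La^*\|^2+\|\Delta\|^2)$. The same inequality gives $\max_i|z_i-1|\le C(\sqrt D+D)$, which bounds $\La^{*T}\Delta\La^*$ because $\|\Sigma^{*-1/2}\La^*\|_\op\le1$.

Since $N-N^*+\Delta=\Psi^{-1}-\Psi^{*-1}$ is diagonal, the first assertion follows once $\|\diag(N-N^*)\|\le C\|\Delta\|$. As $N$ is bounded, we may assume that $\|\Delta\|$ is below a small constant. Write $N^*=BB^T$ with $B=\Psi^{*-1}\La^*M^{*-1/2}$, whose rows have norm at most $C/\sqrt p$. Fix $i$, and let $U_1,U_2$ be obtained from $B$ by setting to zero the rows outside $\mathcal I$ and $\mathcal J$, respectively. By (C2), the matrix
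\[
U_1^TNU_2=(U_1^TU_1)(U_2^TU_2)-U_1^T\Delta U_2
\]
has a bounded inverse. The matrix $(e_i,U_1)^TN(e_i,U_2)$ has order $m+1$ and is therefore singular. Hence
\[
N_{ii}=e_i^TNU_2\,(U_1^TNU_2)^{-1}\,U_1^TNe_i ,
\]
and the same holds for $N^*$. The right side involves only off-diagonal entries of $N$. Thus $|N_{ii}-N^*_{ii}|\le C(\|\Delta e_i\|+\|\Delta\|/p)$, and we sum the squares.

For the second assertion, put $K=\La^T\Omega\La^*$ and $R=I-M^{*-1}\succeq cI$. From $\Sigma\Omega\La^*=\La^*$ we get
\[
\La K=\La^*R-(\Psi-\Psi^*)V^*-\Psi\Delta\La^*.
\]
So $L=\La KR^{-1}$ is within $C\sqrt D$ of $\La^*$. For $D\le cp$ it has rank $m$, so $K$ is invertible, and we take $H=RK^{-1}$. Then $(HH^T)^{-1}=R^{-1}K^TKR^{-1}$, and
\[
K^TK=\La^{*T}\Omega\La^*-(V^*+\Delta\La^*)^T\Psi(V^*+\Delta\La^*).
\]
This differs from its value $R^2$ at $\theta^*$ by at most $C(\sqrt D+D)$.
\end{proof}

\begin{lemma}\label{l:basic}
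Uniformly on $\Theta$, $D\le4\{\ell(\theta)-\ell(\theta^*)\}+O_p(\kappa)$ whp.
\end{lemma}
\begin{proof}
We have $2\{\ell(\theta)-\ell(\theta^*)\}=D+\tr\{\Delta(S-\Sigma^*)\}$. Insert \eqref{e:S}. In the term with $S_\varepsilon-\Psi^*$, split $\Delta$ into $\Psi^{-1}-\Psi^{*-1}$ and $N^*-N$. The latter has rank at most $2m$ and norm at most $C\min(1,\sqrt D)$. By Lemma~\ref{l:geo},
\[
|\tr\{\Delta(S-\Sigma^*)\}|\le O_p(n^{-1/2})(\sqrt D+D)+O_p(\sqrt\kappa)\sqrt D+O_p(\kappa),
\]
which is at most $D/2+O_p(\kappa)$ whp.
\end{proof}

Let $n^{-1/2}\le\nu=o_p(1)$. For a random $\theta$, we say that a factorization $\La=LH$ has \emph{accuracy} $\nu$ if
\[
\|L-\La^*\|+\|\Psi-\Psi^*\|=O_p(\sqrt p\,\nu),\qquad (HH^T)^{-1}-I=O_p(p\nu).
\]
If $D=o_p(p)$, Lemma~\ref{l:geo} provides one with $\nu=n^{-1/2}+\sqrt{D/p}$. We denote the rows of $L$ by $l_i^T$.

\subsection{Consequences of the EM inequality}
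For $\theta\in\Theta$, put $A=M^{-1}+V^TSV$, $b_i=V^TSe_i$, and
\[
q_i(\lambda,\psi)=\log\psi+(s_{ii}-2\lambda^Tb_i+\lambda^TA\lambda)/\psi .
\]
We use the EM inequality (Dempster et al.\ 1977) in the model with factor covariance $HH^T$, as in the parameter expansion of Liu et al.\ (1998). For all $\theta'\in\Theta$ and invertible $H$, it states that
\begin{equation}\label{e:EM}
\begin{split}
2\ell(\La'H,\Psi')-2\ell(\theta)\le{}&\sum_i\{q_i(\lambda_i',\psi_i')-q_i(\lambda_i,\psi_i)\}\\
&+\tr\{(HH^T)^{-1}A\}+\log|HH^T|-\tr A .
\end{split}
\end{equation}
Taking $\theta'=\theta$ and $H=A^{1/2}$ gives
\begin{equation}\label{e:stein}
\tr A-\log|A|-m\le2\{\ell(\theta)-\min_\Theta\ell\}.
\end{equation}
The two sides of \eqref{e:EM} agree at $(\theta',H)=(\theta,I)$, so their derivatives agree there:
\begin{equation}\label{e:der}
\frac{\partial\ell}{\partial\lambda_i}=\frac{A\lambda_i-b_i}{\psi_i},\qquad
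\frac{d}{ds}\ell(\La+s\La B,\Psi)\Big|_{s=0}=\tr\{(I-A)B\}.
\end{equation}
For $B=e_je_j^T$, the function $P(\La+s\La B)$ is differentiable at $s=0$. Its derivative lies in $[0,2P]$, and the sum of these derivatives over $j$ is at least $2P$. Hence, at a prenet estimator,
\begin{equation}\label{e:scale}
1\le A_{jj}\le1+2\rho P(\hL),\qquad \tr(A-I)\ge2\rho P(\hL).
\end{equation}

\begin{lemma}\label{l:row}
Let $\La=LH$ have accuracy $\nu$. Put $\tilde V=VH^T$, $\tilde A=HAH^T$ and $y_i=\tilde A^{-1}Hb_i$. Then
\[
\tilde V=V^*+O_p(\nu/\sqrt p),\qquad \tilde A=I+O_p(\nu),\qquad y_i=\lambda_i^*+\xi_i+O_p(\nu).
\]
If $\theta$ minimizes $\ell_\rho$ for some $\rho\ge0$, then $l_i$ minimizes
\begin{equation}\label{e:row}
l\mapsto(l-y_i)^T\tilde A(l-y_i)+2\rho\psi_iP(H^Tl),
\end{equation}
and $\psi_i-\psi_i^*=O_p(\delta+\nu+\|l_i-y_i\|^2)$.
\end{lemma}
\begin{proof}
Let $\tilde M=(HH^T)^{-1}+L^T\Psi^{-1}L=M^*+O_p(p\nu)$. Then
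\[
\tilde V=\Psi^{-1}L\tilde M^{-1},\qquad \tilde A=\tilde M^{-1}+\tilde V^TS\tilde V,\qquad Hb_i=\tilde V^TSe_i .
\]
The three expansions follow in turn from the bounds on $S$ and $Se_i$ and the identity $V^{*T}Se_i=\lambda_i^*+\xi_i$.

At a minimizer, \eqref{e:EM} with the identity as its last argument shows that $(\lambda_i,\psi_i)$ minimizes $q_i+2\rho P$. Moreover,
\[
q_i(H^Tl,\psi)=\log\psi+\{\bar s_i+(l-y_i)^T\tilde A(l-y_i)\}/\psi,
\]
where $\bar s_i=s_{ii}-y_i^T\tilde Ay_i=\psi_i^*+O_p(\delta+\nu)$. This gives \eqref{e:row}. It also shows that $\psi_i$ is the projection onto $[\psi_-,\psi_+]$ of the expression in braces at $l=l_i$.
\end{proof}

Consider in particular a minimizer $\bar\theta$ of $\ell$. Lemma~\ref{l:basic} gives accuracy $n^{-1/2}$, and \eqref{e:stein} gives $A=I$. So $HH^T=I+O_p(n^{-1/2})$ and $l_i=y_i$. After a rotation,
\begin{equation}\label{e:ml}
\|\bar\theta-\theta^*\|=O_p(\sqrt\kappa),\qquad \|\bar\lambda_i-\lambda_i^*\|+|\bar\psi_i-\psi_i^*|=O_p(\delta).
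\end{equation}

\begin{lemma}\label{l:perm}
Suppose that $P_1(\La^*)=0$.
\begin{itemize}
\item[\rm(i)] Any $m\times m$ matrix $U$ with unit columns is within $CP_1(\La^*U)/p$ of a signed permutation matrix.
\item[\rm(ii)] Let $\La=LH$ have accuracy $n^{-1/2}$, and put $\sigma_j=\|He_j\|$ and $\us=\min_j\sigma_j$. Suppose that $P_1(\La)=O_p(\us^2p/\sqrt n)$. Then, after a signed permutation of columns, $\La$ has a factorization $L'\Gamma$ of accuracy $n^{-1/2}$ with $\Gamma=\diag(\sigma_j)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) We have $P_1(\La^*U)=\sum_l\|\La^*e_l\|^2\sum_{j<k}|U_{lj}U_{lk}|\ge cpP_1(U)$, and we may assume $P_1(U)<1/m$. Each column has an entry of size at least $m^{-1/2}$. The other entries in the same row have size at most $\sqrt mP_1(U)<m^{-1/2}$. So the $m$ large entries lie in distinct rows, and all remaining entries are $O(P_1(U))$.

(ii) Let $U=H\Gamma^{-1}$. Then $P_1(LU)\le\us^{-2}P_1(\La)$ and
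\[
|P_1(LU)-P_1(\La^*U)|\le C(\|L\|+\|\La^*\|)\|L-\La^*\|=O_p(p/\sqrt n).
\]
By (i), we may arrange that $U=I+O_p(n^{-1/2})$. Take $L'=LU$, and note that $\Gamma^{-2}=U^T(HH^T)^{-1}U$.
\end{proof}

\section{Proofs}
\subsection{Proof of Proposition \ref{p:qmin}}\label{a:qmin}
Since $\sqrt{2P_2}$ is the Euclidean norm of the vector of products, the function $\sqrt{P_2}$ is $C$-Lipschitz on matrices with bounded rows. Steps 1 and 5 below hold for every $\gamma$, and their bounds \eqref{e:exp} and \eqref{e:lin} do not use (C3).

\paragraph{Step 1: reduction to the matrix $A$.}
We have $\ell(\hat\theta)-\ell(\theta^*)\le\rho P(\La^*)=o(p)$. So $\hL=LH$ with accuracy $\nu=n^{-1/2}+\sqrt{D/p}$. Let $\hat T$ be the orthogonal matrix nearest to $H$, and put $\mu=\|H-\hat T\|$. The singular values of $L$ are of order $\sqrt p$ whp, so
\[
d_2\le p^{-1/2}\|\hL-\La^*\hat T\|=O_p(\mu+\nu),\qquad \mu=O_p(d_2+\nu).
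\]
Because $HAH^T=I+O_p(\nu)$, we have $\mu=o_p(1)$ if and only if $A-I=o_p(1)$. In that case
\begin{equation}\label{e:mu}
\mu=O_p(\|A-I\|+\nu),\qquad A-I=O_p(\mu+\nu).
\end{equation}
Suppose that $\mu=o_p(1)$. Comparing $l_i$ with $y_i$ in \eqref{e:row} gives $\|l_i-y_i\|^2=O_p(\rho)$, so the rows of $\hL$ are bounded whp. Since $P$ is locally Lipschitz, the same comparison then gives $l_i-y_i=O_p(\rho)$. Therefore
\begin{equation}\label{e:exp}
\hat\lambda_i=\hat T^T(\lambda_i^*+\xi_i)+O_p(\mu+\nu+\rho),\qquad \hat\psi_i=\psi_i^*+O_p(\delta+\nu+\rho).
\end{equation}

\paragraph{Step 2: the rotation.}
Suppose that $\mu=o_p(1)$. The function
\[
\phi(T)=p^{-1}\{P_2(\hL\hat T^TT)-P_2(\La^*T)\}
\]
is a polynomial with coefficients $O_p(\mu+\nu)$. As $\ell$ is invariant under rotation, $\hat T$ minimizes $P_2(\hL\hat T^TT)$ on $\mathcal O(m)$. If $T_0\in\mathcal T$ is nearest to $\hat T$, then (C3) gives
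\begin{equation}\label{e:rot}
\omega(\|\hat T-T_0\|)\le\phi(T_0)-\phi(\hat T)\le O_p(\mu+\nu)\|\hat T-T_0\|.
\end{equation}

\paragraph{Step 3: (a) implies (b).}
Let $H_0$ attain the minimum in $\eta$. Apply \eqref{e:EM} at $\bar\theta$, where $A=I$, and use \eqref{e:ml}:
\[
\ell(\hat\theta)\le\ell_\rho(\bar\La H_0,\bar\Psi)\le\ell(\bar\theta)+o(1)+O_p\{\rho P_2(\La^*H_0)+\rho\kappa\}=\min_\Theta\ell+o_p(1).
\]
By \eqref{e:stein}, $A-I=o_p(1)$ at $\hat\theta$. Now \eqref{e:exp} and \eqref{e:rot} give (b). Also (b) implies (c), since $d_2\le d_\infty$.

\paragraph{Step 4: (c) implies (a).}
Under (c), we have $\mu=o_p(1)$. Then \eqref{e:scale} and \eqref{e:mu} give
\begin{equation}\label{e:low}
\rho P_2(\hL)=O_p(d_2+\nu).
\end{equation}
We prove (a) together with
\begin{equation}\label{e:low2}
\rho\kappa=O_p(d_2+\nu).
\end{equation}
Both are trivial for bounded $p$, so let $p\to\infty$.

Let $Y$ have rows $y_i^T$. The first-order condition for \eqref{e:row} and the bound $\|\nabla P_2(\lambda)\|\le C\|\lambda\|\sqrt{P_2(\lambda)}$ give $\|Y-L\|=O_p(\rho)P_2(\hL)^{1/2}$. Next, $Y=SV'$ with $V'=\tilde V\tilde A^{-1}=V^*+o_p(p^{-1/2})$. We have $\La^{*T}V'=I+o_p(1)$ and $S_\varepsilon V'=O_p((1+\kappa)/\sqrt p)$. By \eqref{e:S},
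\[
Y=\La^*B+Z+o_p(\sqrt\kappa)+O_p(p^{-1/2}),\qquad B=(S_f\La^{*T}+Z^T)V'=I+o_p(1).
\]
Consequently, whp,
\begin{equation}\label{e:noise}
P_2((\La^*B+Z)H)^{1/2}\le2P_2(\hL)^{1/2}+o_p(\sqrt\kappa)+O_p(p^{-1/2}).
\end{equation}

If $p=O(\sqrt n)$, then \eqref{e:low2} is trivial. Let $p/\sqrt n\to\infty$. We claim that whp $P_2((\La^*B+Z)H)\ge c\kappa$ simultaneously for all $B,H$ with singular values in $[1/2,2]$.

Fix $B,H$, and condition on factors with $\|S_f-I\|\le1/2$. The rows of $(\La^*B+Z)H$ are then independent normal vectors with covariances between $cI/n$ and $CI/n$. By (C1) and (C2), at least $cp$ of them have a mean of norm at least $c$. For small $c'$, each of these rows has, with probability at least $1/2$, norm at least $c'$ and all coordinates of size at least $c'/\sqrt n$. It then contributes at least $c/n$ to $P_2$. By Hoeffding's inequality, the claimed bound fails with probability at most $e^{-cp}$. We take a union bound over a net of mesh $1/n$, which has at most $n^C$ points. Moving to the nearest net point changes $\sqrt{P_2}$ by $O(\sqrt p/n)=o(\sqrt\kappa)$ whp, and the claim follows.

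Since $p^{-1/2}=o(\sqrt\kappa)$ here, \eqref{e:noise} gives $P_2(\hL)\ge c\kappa$ whp. So \eqref{e:low2} follows from \eqref{e:low}.

Thus $\rho\kappa\to0$ in all cases. By \eqref{e:low} and \eqref{e:noise}, $\rho P_2(\La^*BH)=o_p(1)$, while $BH(BH)^T=I+o_p(1)$. The nonrandom number $\eta$ is therefore $o_p(1)$, which is (a).

\paragraph{Step 5: rates when $\rho p\to0$.}
We have $\ell(\hat\theta)\le\ell_\rho(\bar\theta)=\min_\Theta\ell+O_p(\rho p)$. Hence $A-I=o_p(1)$, and the rows of $\hL$ are bounded whp. Optimality in the direction $B=A-I$ of \eqref{e:der} gives $\|A-I\|^2\le C\rho p\|A-I\|$. So $\mu+d_2=O_p(\rho p+\nu)$.

Compare $\hat\theta$ with $(\La^*T,\Psi^*)$, where $T$ attains $d_2$. Their penalties differ by $O_p(pd_2)$, so Lemma~\ref{l:basic} gives
\begin{equation}\label{e:nu}
\nu^2=O_p(n^{-1}+\rho d_2).
\end{equation}
It follows that $d_2$, $\mu$ and $\nu$ are all $O_p(n^{-1/2}+\rho p)$, and
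\begin{equation}\label{e:lin}
\hat\lambda_i=\hat T^T(\lambda_i^*+\xi_i)+O_p(n^{-1/2}+\rho p).
\end{equation}
With \eqref{e:exp} and \eqref{e:rot}, this proves the upper bounds in (ii) for $P^*\ge cp$. In that case $P_2(\hL)\ge cp/2$ whp. So \eqref{e:low} and \eqref{e:nu} give $\rho p=O_p(d_2+n^{-1/2}+\sqrt{\rho p\,d_2})$, that is, $\rho p=O_p(d_2+n^{-1/2})$.

\paragraph{Step 6: rates when $P^*=0$.}
Rotate $\La^*$ so that $P_2(\La^*)=0$. Then $\ell(\hat\theta)\le\ell(\theta^*)$ and $\nu=O_p(n^{-1/2})$, so \eqref{e:low2} is the lower bound.

Since $\bar\theta$ minimizes $\ell$, we have $P_2(\hL)\le P_2(\bar\La)=O_p(\kappa)$. Hence $P_1(\hL)=O_p(p/\sqrt n)$ by the Cauchy--Schwarz inequality. As $\mu=o_p(1)$ by Step 3, Lemma~\ref{l:perm} lets us write $\hL=L\Gamma$ after a signed permutation. By \eqref{e:scale},
\[
\sigma_j^2=\tilde A_{jj}/A_{jj}=1+O_p(n^{-1/2}+\rho\kappa),
\]
which bounds $d_2$. Since $P(\Gamma\lambda_i^*)=0$, comparing $l_i$ with $\lambda_i^*$ in \eqref{e:row} gives $l_i-y_i=O_p(\delta)$. This bounds $d_\infty$, because $\mathcal T$ contains the signed permutations. \qed

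\subsection{Proof of Proposition \ref{p:pss}}\label{a:pss}
Put $r=\gamma\rho\sqrt n$. The two thresholds correspond to $r=\alpha$ and $r=\beta\kappa$. We call $\lambda_{ik}$ a cross-loading if $k\ne j(i)$.

On $\Theta^\circ$, the loss is a sum of $m$ one-factor losses, and each block satisfies (C1) and (C2). So \eqref{e:ml} holds for $\theta^\circ$ with suitable column signs. In particular, $\theta^\circ$ has exactly the true zero pattern whp. A prenet estimator that lies in $\Theta^\circ$ is an oracle estimator, because $P=0$ there.

\paragraph{Step 1: the local threshold.}
Let
\[
X=\max_{i}\max_{k\ne j(i)}\frac{\sqrt n|\xi_{ik}|}{\psi_i^*|a_i|}.
\]
For bounded $p$, $X=O_p(1)$. For $p\to\infty$, we show that $X/\alpha\to1$ in probability.

Put $\tilde f_t=V^{*T}x_t$. The coordinate $\tilde f_{tk}$ depends only on the variables in $\cC_k$, and its variance tends to one. For $i\notin\cC_k$,
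\[
\xi_{ik}=n^{-1}\sum_t\tilde f_{tk}\varepsilon_{ti}+O_p(n^{-1/2}).
\]
Conditioning on $(\tilde f_{tk})_t$ gives $X=(1+o_p(1))\max|\zeta'_{ik}|/w_i+O_p(1)$, where for each $k$ the $\zeta'_{ik}$, $i\notin\cC_k$, are independent standard normal variables. Fix $\epsilon\in(0,1)$. By a union bound and the definition of $\alpha$, this maximum exceeds $(1+\epsilon)\alpha$ with probability at most $2me^{-c\epsilon\alpha^2}\to0$. Conversely, some $k$ satisfies $\sum_{i\notin\cC_k}e^{-\alpha^2w_i^2/2}\ge1/2$. For this $k$,
\[
\sum_{i\notin\cC_k}\Pr\{|\zeta'_{ik}|>(1-\epsilon)\alpha w_i\}\ge c\alpha^{-1}e^{c\epsilon\alpha^2}\to\infty,
\]
and independence gives the lower bound.

Apply \eqref{e:der} and Lemma~\ref{l:row} at $\theta^\circ$ with $H=I$. For $k\ne j(i)$ we obtain $\psi_i^\circ\,\partial\ell/\partial\lambda_{ik}=-\xi_{ik}+O_p(n^{-1/2})$. In this coordinate, $\rho P$ increases in both directions with slope $\rho\gamma|\lambda^\circ_{i,j(i)}|$.

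If $\limsup r/\alpha<1$, then whp some $|\partial\ell/\partial\lambda_{ik}|$ exceeds this slope, and $\theta^\circ$ is not a local minimizer. If $\liminf r/\alpha>1$, then whp all of them are strictly smaller. Near $\theta^\circ$, deleting the cross-loadings then does not increase $\ell_\rho$, so $\theta^\circ$ is a local minimizer.

\paragraph{Step 2: form of a global minimizer when $r\ge c(1+\kappa)$.}
Since $\ell_\rho(\hat\theta)\le\ell(\theta^*)$, Lemma~\ref{l:basic} gives $D+\rho P(\hL)=O_p(\kappa)$. The factorization in Lemma~\ref{l:geo} therefore has accuracy $n^{-1/2}$, with $\us^{-2}=O_p(1+\kappa)$. Also $P_1(\hL)=O_p(p/(r\sqrt n))$. So Lemma~\ref{l:perm} applies, and from now on $\hL=L\Gamma$ with accuracy $n^{-1/2}$. By \eqref{e:scale} and $\sigma_j^2=\tilde A_{jj}/A_{jj}$,
\begin{equation}\label{e:sig}
\sigma_j=O_p(1),\qquad \us^{-2}\le(1+o_p(1))\{1+2\rho P(\hL)\}.
\end{equation}
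Let $v_i=\sqrt n\|y_i-\lambda_i^*\|$, so that $\sum_iv_i^4=O_p(p)$. Comparing $l_i$ with $\lambda_i^*$ in \eqref{e:row} gives, whp,
\begin{equation}\label{e:v}
\|l_i-y_i\|^2+\rho P(\hat\lambda_i)\le Cv_i^2/n .
\end{equation}
In particular, $l_i-\lambda_i^*$ and $\hat\psi_i-\psi_i^*$ are $O_p(\delta)$.

Put $\tau=r\us^2$. If $l_{ik}\ne0$ for some $k\ne j(i)$, the first-order condition for \eqref{e:row} gives
\[
\sqrt n\operatorname{sgn}(l_{ik})\,[\tilde A(y_i-l_i)]_k\ge\tau\hat\psi_i|l_{i,j(i)}| .
\]
The left side is at most $Cv_i$. It is also at most $\sqrt n|\xi_{ik}|+O_p(1)$, because $\tilde A=I+O_p(n^{-1/2})$ and $\operatorname{sgn}(l_{ik})(y_{ik}-l_{ik})\le|y_{ik}|$. Hence a nonzero cross-loading in row $i$ forces
\begin{equation}\label{e:cross}
v_i\ge c\tau\qquad\text{and}\qquad X+O_p(1)\ge(1-o_p(1))\tau .
\end{equation}

\paragraph{Step 3: exact recovery when $\tau\to\infty$ in probability.}
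Rows without cross-loadings have zero penalty. By \eqref{e:v}, \eqref{e:cross} and $\kappa\le Cr$,
\[
\rho P(\hL)\le\frac Cn\sum_iv_i^21\{v_i\ge c\tau\}=O_p(\kappa/\tau^2)=O_p(\us^{-2}/\tau)=o_p(\us^{-2}).
\]
Now \eqref{e:sig} yields $\us^{-2}\le1+o_p(1)$, so $\tau\ge(1-o_p(1))r$. Suppose that $p\to\infty$ and $\liminf r/\alpha>1$, or that $p$ is bounded and $r\to\infty$. Then the second inequality in \eqref{e:cross} fails whp, and so $\hat\theta\in\Theta^\circ$.

Since $\us^{-2}=O_p(1+\kappa)$, we have $\tau\to\infty$ whenever $r/(1+\kappa)\to\infty$. This proves sufficiency for bounded $p$. It also proves (i), except along subsequences with $r\asymp\kappa\to\infty$.

\paragraph{Step 4: expansion of the loss when $\kappa\to\infty$.}
Consider any random $\theta=(L\Gamma,\Psi)\in\Theta$ of accuracy $n^{-1/2}$, with $\Gamma=\diag(\sigma_j)$, such that
\[
\max_i|\psi_i-\psi_i^*|=o_p(1),\qquad \sigma_j=O_p(1),\qquad \sigma_j^{-2}=O_p(\kappa).
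\]
Let $\hat s_i=(S_\varepsilon)_{ii}$, $Z'_{ik}=Z_{ik}/\sqrt{(S_f)_{kk}}$ and $\zeta_{ik}=\sqrt{n/\psi_i^*}\,Z'_{ik}$. For each $k$, the $\zeta_{ik}$ are independent standard normal variables. We claim that
\begin{equation}\label{e:expand}
\begin{split}
2\ell(\theta)={}&c_n+\sum_i\Big(\frac{\hat s_i}{\psi_i}-1-\log\frac{\hat s_i}{\psi_i}\Big)+\sum_j\sigma_j^{-2}\\
&+\min_B\|\Psi^{*-1/2}(L-\La^*-Z'-\La^*B)\|^2+o_p(\kappa),
\end{split}
\end{equation}
where the random number $c_n$ does not depend on $\theta$. The minimizing $B$ is $O_p(n^{-1/2})$, because $L-\La^*-Z'=O_p(\sqrt\kappa)$.

Put $J=L^T\Psi^{-1}L$, $U=\Psi^{-1}LJ^{-1/2}$ and $Q=\Psi^{-1}-UU^T$. Let $U^*,Q^*$ be their values at $(\La^*,\Psi^*)$. Then $QL=0$, $U-U^*=o_p(1)$ and $\|Q-Q^*\|_\op=o_p(1)$. The eigenvalues of $J+\Gamma^{-2}$ are of order $p$, so
\[
\log|\Sigma|=\log|\Psi|+\log|\Gamma^2|+\log|J+\Gamma^{-2}|=\log|\Psi|+m\log p+O_p(\log\kappa).
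\]
Next, $\Omega-Q=(\Psi^{-1}LJ^{-1})\Gamma^{-2}\tilde V^T$. Both $\Psi^{-1}LJ^{-1}$ and $\tilde V$ equal $V^*+o_p(p^{-1/2})$, and $V^{*T}SV^*=I+o_p(1)$. Hence
\[
\tr\{(\Omega-Q)S\}=\sum_j\sigma_j^{-2}+o_p(\kappa).
\]
Finally, with $E=L-\La^*$, we have $Qx_t=Q(\varepsilon_t-Ef_t)$, and so
\[
\tr(QS)=\tr(E^TQES_f)-2\tr(E^TQZ)+\sum_i\hat s_i/\psi_i-\tr(U^TS_\varepsilon U).
\]
The last trace is nonnegative and at most $2\tr(U^{*T}S_\varepsilon U^*)+2\|S_\varepsilon\|_\op\|U-U^*\|^2=O_p(1)+o_p(\kappa)$. In the first two traces, replacing $(Q,S_f,Z)$ by $(Q^*,I,Z')$ costs $o_p(\kappa)$. Completing the square and using $\tr(W^TQ^*W)=\min_B\|\Psi^{*-1/2}(W-\La^*B)\|^2$ proves \eqref{e:expand}.

\paragraph{Step 5: the penalized loss when $r\asymp\kappa\to\infty$.}
Define
\[
h_x(z)=\min_v\{(z-v)^2+2x|v|\}=z^2-(|z|-x)_+^2,\qquad h_\infty(z)=z^2 .
\]
The function $h_x$ is even and convex, so $Eh_x(\zeta+b)\ge Eh_x(\zeta)=1-g(x)$. Its derivatives in $x$ and $z$ are bounded by $2|z|$, and $|h_x(z)-h_\infty(z)|\le z^4/x^2$. Chebyshev's inequality on a finite net therefore gives, uniformly in $x\in[0,\infty]$ and bounded $b$,
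\begin{equation}\label{e:lln}
\frac1p\sum_{i\in\cC_j}h_{w_ix}\Big(\zeta_{ik}+\frac{ba_i}{\sqrt{\psi_i^*}}\Big)\ge\frac1p\sum_{i\in\cC_j}\{1-g(w_ix)\}+o_p(1),
\end{equation}
with equality when $b=0$. Put
\[
\Phi(u)=r\sum_ju_j^{-2}-\kappa G(u),\qquad c_n'=c_n+(m-1)\kappa .
\]

By Step 2, \eqref{e:expand} applies to $\hat\theta$. Drop its first sum, which is nonnegative, and keep only the entries with $k\ne j(i)$ in the squared norm. Since $l_{i,j(i)}=a_i(1+o_p(1))$ and $\rho P(\hL)=O_p(\kappa)$,
\[
\rho P(\hL)\ge\rho\gamma\sum_i\sum_{k\ne j(i)}\sigma_{j(i)}\sigma_k|a_i||l_{ik}|+o_p(\kappa).
\]
Let $\hat u_j=\sqrt r\sigma_j$. For $i\in\cC_j$ and $k\ne j$, the terms of $2\ell_\rho$ indexed by $(i,k)$ then total at least
\[
n^{-1}h_{w_i\hat u_j\hat u_k}\big(\zeta_{ik}+\sqrt nB_{jk}a_i/\sqrt{\psi_i^*}\big).
\]
By \eqref{e:lln},
\begin{equation}\label{e:lb}
2\ell_\rho(\hat\theta)\ge c_n'+\Phi(\hat u)+o_p(\kappa).
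\end{equation}

For the converse, let $u$ be nonrandom and lie in a fixed compact subset of $(0,\infty)^m$. Define $\theta_u$ by $\sigma_j=u_j/\sqrt r$, $\psi_i=\hat s_i$, $l_{i,j(i)}=a_i+Z'_{i,j(i)}$, and
\[
l_{ik}=\sqrt{\psi_i^*/n}\,\operatorname{sgn}(\zeta_{ik})\,(|\zeta_{ik}|-w_iu_{j(i)}u_k)_+\qquad(k\ne j(i)).
\]
This point lies in $\Theta$ whp and meets the conditions of Step 4. Its value of $\rho P$ differs from $\rho\gamma\sum_i\sum_{k\ne j(i)}\sigma_{j(i)}\sigma_k|a_i||l_{ik}|$ by $O_p(\rho\|Z'\|^2/r)=O_p(\kappa/\sqrt n)$. Taking $B=0$ in \eqref{e:expand}, we obtain
\begin{equation}\label{e:ub}
2\ell_\rho(\theta_u)\le c_n'+\Phi(u)+o_p(\kappa).
\end{equation}
Now repeat both arguments with $\Gamma=I$ and zero cross-loadings, which is the case $x=\infty$ of \eqref{e:lln}. The lower bound applies to $\theta^\circ$ by \eqref{e:ml}, and the trial point lies in $\Theta^\circ$. Thus
\begin{equation}\label{e:or}
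2\ell(\theta^\circ)=c_n'+o_p(\kappa).
\end{equation}

\paragraph{Step 6: conclusion.}
In the remaining case of (i), we have $(1+\epsilon)\beta\kappa\le r\le C\kappa$ for some $\epsilon>0$. Since $\ell_\rho(\hat\theta)\le\ell(\theta^\circ)$, relations \eqref{e:lb} and \eqref{e:or} and the definition of $\beta$ give
\[
o_p(\kappa)\ge\Phi(\hat u)\ge\frac{\epsilon}{1+\epsilon}\,r\sum_j\hat u_j^{-2}\ge\frac{c\kappa}{\tau}.
\]
So $\tau\to\infty$ in probability, and Step 3 completes the proof of (i).

Next, let $\kappa\to\infty$ and $r\le(1-\epsilon)\beta\kappa$. We claim that whp
\begin{equation}\label{e:gain}
\min_\Theta\ell_\rho\le\ell(\theta^\circ)-c\kappa .
\end{equation}
By monotonicity in $\rho$, we may take $r=(1-\epsilon)\beta\kappa$. Choose $u$ with $G(u)\ge(1-\epsilon/4)\beta\sum_ju_j^{-2}$. By \eqref{e:G}, $c\le\min_ju_j\le C$. Truncating the $u_j$ at a large constant $K$ does not decrease $G$ and adds at most $m/K^2$ to $\sum_ju_j^{-2}$. We thus obtain $u$ in a fixed compact set with $G(u)\ge(1-\epsilon/2)\beta\sum_ju_j^{-2}$. Then $\Phi(u)\le-c\kappa$, and \eqref{e:gain} follows from \eqref{e:ub} and \eqref{e:or}.

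For (ii), we may assume along a subsequence that either $r\le(1-\epsilon)\alpha$, or $\beta\kappa\ge\alpha\to\infty$ and $r\le(1-\epsilon)\beta\kappa$. By Step 1 or by \eqref{e:gain}, respectively, whp no oracle estimator minimizes $\ell_\rho$.

For (iii), relations \eqref{e:lb}, \eqref{e:or} and \eqref{e:gain} give $G(\hat u)\ge c$ whp. By \eqref{e:G}, $\tau=O_p(1)$, so $\us^2=O_p(1/\kappa)$. Since $\|Le_j\|^2=O_p(p)$, this is (iii).

Necessity for bounded $p$ is shown at the end of Appendix~\ref{a:no}. \qed

\subsection{Proof of Proposition \ref{p:an}}\label{a:an}
It suffices to treat $\theta^\circ$, for which the uniform bound is \eqref{e:ml}. We work in the one-factor model of the cluster containing $i$, and take all matrices within this block. There $A=1$, and $\La^\circ=SV^\circ$ by \eqref{e:der}. Put $z=V^\circ-V^*$. Lemma~\ref{l:row} with $H=1$ gives $z=O_p((np)^{-1/2})$. Also $1/M^\circ-1/M^*=O_p(1/(p\sqrt n))$.

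The vectors $(S-\Sigma^*)V^*$ and $(S-\Sigma^*)e_i$ are $O_p(\sqrt\kappa)$. Subtracting the identity $1/M^*+V^{*T}\Sigma^*V^*=1$ from $A=1$ therefore gives
\[
V^{*T}(S-\Sigma^*)V^*+2\La^{*T}z=o_p(n^{-1/2}).
\]
Similarly, $\lambda_i^\circ-a_i=\xi_i+e_i^TSz=\xi_i+a_i\La^{*T}z+o_p(n^{-1/2})$. So, up to $o_p(n^{-1/2})$, the error is the centered average of $\tilde f_tx_{ti}-a_i\tilde f_t^2/2$, where $\tilde f_t=V^{*T}x_t$. Since $E(\tilde f_t-f_t)^2=1/M^*\to0$, replacing $\tilde f_t$ by $f_t$ changes each summand by a term whose variance tends to zero. Hence
\[
\sqrt n(\lambda_i^\circ-a_i)=n^{-1/2}\sum_t\{f_t\varepsilon_{ti}+a_i(f_t^2-1)/2\}+o_p(1).
\]
The summands have variance $\psi_i^*+a_i^2/2$ and bounded fourth moments, so Lyapunov's theorem applies. \qed

\subsection{Proof of Proposition \ref{p:no}}\label{a:no}
Suppose that both properties hold. Lemma~\ref{l:row} with $L=\hL$ and $H=I$ gives $A-I=O_p(n^{-1/2})$. So $\rho P(\hL)=O_p(n^{-1/2})$ by \eqref{e:scale}. Also $P_1(\hL)\ge cp$ whp, and $P_2\ge cP_1^2/p$. Hence $\rho p=O(n^{-1/2})$.

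Choose $m(m-1)/2+1$ zero positions of $\La^*$. By a dimension count, there is a matrix $K$ supported on them with $\|K\|=1$ and $\tr(K^T\La^*B)=0$ for every skew-symmetric $B$. The event
\[
\mathcal E=\{\tr(K^T\hL)=0,\ \|\hL-\La^*\|\le\sqrt p\,n^{-1/3}\}
\]
has probability tending to one. Consider the alternative model with loadings $\La'=\La^*+hK/\sqrt n$, where $1\le h\le\log n$. It satisfies (C1) and (C2) for large $n$. The likelihood ratio of the complete data $(f_t,x_t)_{t\le n}$ has second moment
\[
E\exp\Big(\frac{h^2}n\sum_t\|\Psi^{*-1/2}Kf_t\|^2\Big)\le e^{Ch^2}.
\]
By the Cauchy--Schwarz inequality, $\mathcal E$ also holds whp under the alternative if $h\to\infty$ slowly enough.

Under the alternative, \eqref{e:lin} gives $\|\hL-\La'\hat T\|=O_p(\sqrt\kappa)$. It also gives $\hat\lambda_i=\hat T^T\lambda_i'+O_p(n^{-1/2})$ on the boundedly many rows that carry $K$. On $\mathcal E$, we get $\hat T=I+O_p(n^{-1/3})$. Since $\hat T$ is orthogonal, $\hat T=I+B+O_p(n^{-2/3})$ with $B$ skew-symmetric. Therefore, whp,
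\[
0=\sqrt n\tr(K^T\hL)=h(1+o_p(1))+O_p(1),
\]
which is a contradiction.

The hypothesis $P_1(\La^*)\ge cp$ was used only to obtain $\rho p=O(n^{-1/2})$. Now assume (C4), let $p$ be bounded, and let $\sqrt n\rho$ be bounded along a subsequence. The conclusion of Proposition~\ref{p:pss}(i) would give both properties by \eqref{e:ml}, and the same contradiction follows. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{2pt}

\noindent\hspace*{-1.5em}Anderson, T. W. and Rubin, H. (1956) Statistical inference in factor analysis. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.}, {\bf 5}, 111--150.

Bai, J. and Li, K. (2012) Statistical analysis of factor models of high dimension. \emph{Ann. Statist.}, {\bf 40}, 436--465.

Bing, X., Bunea, F., Ning, Y. and Wegkamp, M. (2020) Adaptive estimation in structured factor models with applications to overlapping clustering. \emph{Ann. Statist.}, {\bf 48}, 2055--2081.

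Bunea, F., Giraud, C., Luo, X., Royer, M. and Verzelen, N. (2020) Model assisted variable clustering: minimax-optimal recovery and algorithms. \emph{Ann. Statist.}, {\bf 48}, 111--137.

Carroll, J. B. (1953) An analytical solution for approximating simple structure in factor analysis. \emph{Psychometrika}, {\bf 18}, 23--38.

Cui, C., Chen, Y., Ouyang, J. and Xu, G. (2026) Beyond vintage rotation: bias-free sparse representation learning with oracle inference. arXiv:2602.22590.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977) Maximum likelihood from incomplete data via the EM algorithm. \emph{J. R. Statist. Soc. B}, {\bf 39}, 1--38.

Fan, J. and Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Am. Statist. Ass.}, {\bf 96}, 1348--1360.

Hirose, K. and Terada, Y. (2016) Simple structure estimation via prenet penalization. arXiv:1607.01145.

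Hirose, K. and Terada, Y. (2023) Sparse and simple structure estimation via prenet penalization. \emph{Psychometrika}, {\bf 88}, 1381--1406.

Hirose, K. and Yamamoto, M. (2015) Sparse estimation via nonconcave penalized likelihood in factor analysis model. \emph{Statist. Comput.}, {\bf 25}, 863--875.

Huang, P.-H., Chen, H. and Weng, L.-J. (2017) A penalized likelihood method for structural equation modeling. \emph{Psychometrika}, {\bf 82}, 329--354.

Knight, K. and Fu, W. (2000) Asymptotics for lasso-type estimators. \emph{Ann. Statist.}, {\bf 28}, 1356--1378.

Liu, C., Rubin, D. B. and Wu, Y. N. (1998) Parameter expansion to accelerate EM: the PX-EM algorithm. \emph{Biometrika}, {\bf 85}, 755--770.

Liu, X., Wallin, G., Chen, Y. and Moustaki, I. (2023) Rotation to sparse loadings using $L^p$ losses and related inference problems. \emph{Psychometrika}, {\bf 88}, 527--553.

Ma, Y. and Liu, J. S. (2022) On posterior consistency of Bayesian factor models in high dimensions. \emph{Bayesian Anal.}, {\bf 17}, 901--929.

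Poignard, B. and Terada, Y. (2025) Sparse factor models of high dimension. arXiv:2307.05952, version of January 2025.

Rohe, K. and Zeng, M. (2023) Vintage factor analysis with Varimax performs statistical inference. \emph{J. R. Statist. Soc. B}, {\bf 85}, 1037--1060.

Sterzinger, P., Kosmidis, I. and Moustaki, I. (2025) Maximum softly penalised likelihood in factor analysis. arXiv:2510.06465.

Vershynin, R. (2018) \emph{High-Dimensional Probability}. Cambridge University Press.

Wainwright, M. J. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Trans. Inform. Theory}, {\bf 55}, 2183--2202.

Zou, H. (2006) The adaptive lasso and its oracle properties. \emph{J. Am. Statist. Ass.}, {\bf 101}, 1418--1429.

\endgroup
\end{document}
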